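# Graph Identification in Mixtures of Relabelings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted graph observed without its vertex labels gives rise to a mixture, in which the unknown labeling is a latent common cause of all edge weights. The moments of this mixture are the polynomial invariants of the graph. For $n$ vertices, the degree needed to determine every graph was known to lie between order $n^2$ and order $n^3$. We prove that it is $\Theta(n^2)$. More generally, mixtures of $k$ unlabeled weighted $t$-uniform hypergraphs are identified by moments of order $\Theta(kn^t)$, with no assumption on the weights. For almost every graph, the required degree falls to $(2+o(1))\ln n/\ln\ln n$. The upper bounds come from agglomerating edges around a vertex, which has few latent classes even though the labeling has many.

## 1 INTRODUCTION

Networks, molecules and point clouds often come without a meaningful order on their vertices. They are then described by features that do not change when the vertices are permuted. The basic features of this kind are invariant polynomials, such as weighted counts of subgraphs.

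The degree of these polynomials measures their cost. It is the order of interaction that an invariant model must represent. It also governs how many noisy, randomly relabeled copies are needed to recover a graph (Bandeira et al., 2023). One therefore wants to know the *separation degree*: the least degree at which invariants distinguish all non-isomorphic weighted graphs on $n$ vertices.

Work of Göbel (1995) and Thiéry (2000) gives the bound $O(n^4)$. Hordan, Derksen, Petrache and Dym (2026) proved a cubic upper bound and a quadratic lower bound. This paper closes the gap.

Our method resembles an idea from causal discovery. Mazaheri, Gordon, Rabani and Schulman (2023) study variables with a common latent cause that takes few values. They *agglomerate* several variables into one, whose alphabet grows while the number of latent classes stays fixed. They then translate conclusions about the pooled variable back to its members. A labeling takes $n!$ values, which is too many for this approach. However, the identity of a single vertex takes only $n$ values, and we can agglomerate around it.

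### 1.1 Problem Statement

Let $E$ be the set of pairs in $[n]$. A weighted graph is an array $A\in\mathbb R^E$. A *mixture of $k$ populations* consists of graphs $A_1,\dots,A_k$ and probabilities $p_1,\dots,p_k$. To sample from it, draw $i$ with probability $p_i$, draw a uniform permutation $g\in S_n$, and report the array
$$u_e=A_i(ge),\qquad e\in E.$$
Neither $i$ nor $g$ is observed.

Let $d(n,k)$ be the least $d$ such that any two distinct distributions of this form differ in a moment of order at most $d$. Define $d_t(n,k)$ in the same way when $E$ consists of the $t$-subsets of $[n]$.

For $k=1$, the expectation of a polynomial is its average over $S_n$, evaluated at $A_1$. These averages are exactly the invariant polynomials, so $d(n,1)$ is the separation degree.

Finally, let $d_{\rm gen}(n)$ be the least degree at which Lebesgue-almost every graph is distinguished from all graphs not isomorphic to it.

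**Assumptions.** Outside the definition of $d_{\rm gen}$, the weights are arbitrary. They may repeat or vanish, and the graphs may have automorphisms. Independent additive noise with known finite moments changes nothing, since the noisy and noiseless moments up to any order determine each other by triangular linear relations.

### 1.2 Contributions

**The Separation Degree.** Our main result is Theorem 10, a full-rank statement for matrices of moments. Together with the examples in Section 5, it gives the following.

**Corollary 1.** *For all $n\ge3$ and $k\ge1$,*
$$(2k-1)\,\frac{n(n-2)}4\;\le\; d(n,k)\;\le\;14\,kn^2 .$$
*In particular, the separation degree of weighted graphs is $\Theta(n^2)$. For each fixed $t\ge2$, we have $d_t(n,k)=\Theta(kn^t)$ as $n\to\infty$, uniformly in $k$.*

**Generic Graphs.** Typical graphs need a far smaller degree, and here we obtain the leading constant.

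**Theorem 2.** $d_{\rm gen}(n)=(2+o(1))\dfrac{\ln n}{\ln\ln n}$.

**Primitive Groups.** The action on pairs is one example of a primitive permutation group. Our method gives a nearly linear bound for all such groups except the alternating group.

**Corollary 3.** *Let $G\le S_N$ be primitive and different from the alternating group. Its orbits on $\mathbb C^N$ are separated by invariants of degree $O(N\log^3N)$.*

The exception is necessary, because invariants of the alternating group of degree below $\binom N2$ are symmetric. The bound is optimal up to the logarithms, because $S_N$ needs degree $N$.

### 1.3 Related Works

**Invariants of graphs.** Göbel (1995) showed that the invariants of a permutation group on $N\ge3$ coordinates are generated in degree $\binom N2$. Thiéry (2000) studied the invariant ring of weighted graphs in detail. Separating sets can be simpler than generating sets (Derksen and Kemper, 2015), and Dym and Gortler (2022) use them in geometric learning. The closest earlier work is Hordan et al. (2026). The quadratic lower bound for one graph is theirs. Our contribution there is the matching upper bound.

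**Agglomeration and rank.** Allman, Matias and Rhodes (2009) pooled variables in order to apply the uniqueness theorem of Kruskal (1977), including in random graph models. Mazaheri et al. (2023) combined pooling with rank tests to learn an unknown structure. Our generic argument borrows their idea but uses none of their theorems. It also uses rooted subgraph counts (Lovász, 2012) and Jennrich's diagonalization argument (Harshman, 1970).

**Degree bounds.** Lemma 4 is a standard greedy argument, similar to the covering argument for zero-sum sequences in Alford, Granville and Pomerance (1994). Our worst-case lower bound combines two familiar devices. Cyclic symmetry forces high degree (Schmid, 1991), and mixtures with $k$ atoms can share $2k-2$ moments (see Rabani, Schulman and Swamy, 2014).

## 2 PRELIMINARIES

**Notation.** We write $\lg$ for the base-two logarithm. Let a finite group $G$ act on a finite set $E$ of *coordinates*. Arrays indexed by $E$ may be real or complex. Fix arrays $A_1,\dots,A_J$ in distinct orbits, and let $\Omega$ be the union of these orbits.

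A *labeling* is a pair $z=(i,g)\in[J]\times G$. It displays the array $u(z)\in\Omega$ given by $u(z)_e=A_i(ge)$. We also use $u_e$ for the coordinate function.

**Survivors.** We build a polynomial $f$ by starting from $1$ and multiplying by factors. A labeling $z$ *survives* if $f(u(z))\neq0$. Every step will leave at least one survivor.

A coordinate is *settled* if it has the same value for all survivors. It then stays settled. Once all coordinates are settled, $f$ is nonzero at exactly one point of $\Omega$, and we say that $f$ *isolates* that point.

**Reading a Coordinate.** Suppose $u_e$ takes $v$ values on the survivors. To *read* $e$, choose a value taken by the fewest survivors, and multiply $f$ by $u_e-a$ for each of the other $v-1$ values $a$. This settles $e$.

**Lemma 4.** *If every read involves at most $D$ values, where $D\ge2$, then all reads together add at most $D\lg(J|G|)/\lg D$ to the degree of $f$.*

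*Proof.* A read with $v$ values adds $v-1$ to the degree and divides the number of survivors by at least $v$. No step creates survivors, so $\sum\lg v\le\lg(J|G|)$. By concavity, $v-1\le (D-1)\lg v/\lg D$ for $1\le v\le D$. ∎

**Outline of Algorithm.** For two graphs, an edge can take about $n^2$ values. Reading every edge therefore costs $O(n^3)$. To reach $O(n^2)$, we read an edge only when it has $O(n)$ possible values.

The algorithm works in rounds, each treating the edges at one vertex. Phase I either reads an edge or forces it to reveal something about its other endpoint. Phase II agglomerates the edges of the second kind. Their multiset of values is determined by the identity of the shared vertex, so it has only $O(n)$ possibilities, however many edges are pooled. The information gained about the other endpoints pays for this step.

## 3 RANK TESTS

### 3.1 Matrices of Moments

**Definition 5.** The matrix $\mathbf M_d[\Omega]$ has a row for each monomial of degree at most $d$ and a column for each point of $\Omega$. Its entries are the values of the monomials at the points.

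**Lemma 6 (Rank Test).** *Suppose that every nonempty union of at most $J$ orbits has a point isolated by a polynomial of degree at most $d$. Then $\mathbf M_d[\Omega]$ has full column rank for every such union $\Omega$. Consequently, two distributions supported in $\Omega$ are equal if their moments agree up to order $d$.*

*Proof.* Suppose $\sum_{\omega\in\Omega}c_\omega h(\omega)=0$ for all polynomials $h$ of degree at most $d$. Let $f$ isolate a point of $\Omega$. The translates of $f$ under $G$ isolate each point of the same orbit, so $c$ vanishes on that orbit. Delete the orbit and repeat, obtaining $c=0$. For the last statement, take $c$ to be the difference of the two distributions. ∎

### 3.2 Generic Graphs

For generic weights, one can agglomerate without adapting to the graph. Regard a weighted graph $u$ as a symmetric matrix with zero diagonal. Let $F$ be a rooted multigraph with no loops or isolated vertices, and put
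$$f_F(x;u)=\sum_{\varphi}\ \prod_{ab\in E(F)}u_{\varphi(a)\varphi(b)} .$$
The sum is over injective maps $\varphi$ from $V(F)$ to the vertices of $u$ that send the root to $x$. The degree of $f_F$ is the number of edges of $F$.

The next lemma says that small patterns of edges already resolve all $n$ vertices. Its proof is in Appendix A.1.

**Lemma 7.** *There are rooted multigraphs $F_1,\dots,F_n$, each with at most $d_0=(1+o(1))\ln n/\ln\ln n$ edges, such that the matrix $\Phi(u)=\big(f_{F_a}(x;u)\big)_{a,x\in[n]}$ is invertible for almost every $u$.*

*Proof of the upper bound in Theorem 2.* Let $D$ be the diagonal matrix of row sums of $u$. For almost every $u$, the matrix $\Phi$ is invertible and $D$ has distinct diagonal entries. The entries of
$$\Phi\mathbf 1,\qquad \Phi\Phi^\top,\qquad \Phi D\Phi^\top,\qquad \Phi u\Phi^\top$$
are invariants of degree at most $2d_0+1$.

Suppose a real weighted graph $u'$, with matrices $\Phi'$ and $D'$, gives the same values. Then $Q=\Phi^{-1}\Phi'$ satisfies
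$$Q\mathbf 1=\mathbf 1,\qquad QQ^\top=I,\qquad QD'Q^\top=D,\qquad Qu'Q^\top=u .$$
The middle two equations show that the columns of $Q$ are orthonormal eigenvectors of $D$. Hence $Q$ is a signed permutation matrix. The first equation makes all signs positive, and the last says that $u'$ is isomorphic to $u$. ∎

## 4 ALGORITHM

We now allow arbitrary weights. Let $G$ act on a set $V$ of $n$ vertices, and let $E$ be a nonempty $G$-invariant family of $t$-subsets of $V$, with $t\ge2$. A *face* is a $(t-1)$-subset of a member of $E$.

Let $\Delta$ be the largest number of members of $E$ containing one vertex. Let $\lambda$ be the largest number of faces containing one vertex. For the complete graph, faces are single vertices, $\Delta=n-1$ and $\lambda=1$.

Under a labeling $(i,g)$, a vertex $x$ has *class* $(i,gx)$ and a face $s$ has class $(i,gs)$. The *lists* $L(x)$ and $L(s)$ consist of the classes that occur among the survivors. Lists never grow, and initially $|L(x)|\le Jn$.

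While an unsettled coordinate remains, we run a round consisting of the following two phases.

### 4.1 Phase I: Screening

Among the vertices that lie in an unsettled coordinate, choose $y$ with the shortest list. Choose an unsettled coordinate $e$ containing $y$, and a face $s$ with $y\in s\subset e$. This is possible because $t\ge2$. Abbreviate $s\cup\{x\}$ to $s+x$, and define
$$X=\{x: s+x\in E\text{ is unsettled}\},\qquad \ell=|L(s)|.$$
Throughout the round, $X$ and all lists refer to the state at its start.

Every class $(i,gs)$ of $s$ is a face through $gy$, where $(i,gy)\in L(y)$. The choice of $y$ therefore gives
$$\ell\le\lambda|L(y)|\le\lambda|L(x)|\qquad\text{for all }x\in X. \tag{1}$$

For $x\in X$ and a class $(i,v)\in L(x)$, define
$$W(i,v)=\{A_i(s'+v):\ (i,s')\in L(s),\ s'+v\in E\}.$$
If a survivor gives $x$ the class $(i,v)$, then its value at $s+x$ belongs to $W(i,v)$.

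Call a value *common at $x$* if it belongs to $W(i,v)$ for more than half of the classes $(i,v)\in L(x)$. Let $C_x$ be the set of these values.

**Lemma 8.** *For each $x\in X$, we have $|C_x|\le2\min(\ell,\Delta)$. If $s+x$ becomes settled at a value outside $C_x$, then at most half of the classes in $L(x)$ remain.*

*Proof.* Each set $W(i,v)$ has at most $\ell$ elements, since there are at most $\ell$ choices of $s'$. It also has at most $\Delta$ elements, since each $s'+v$ contains $v$. Counting incidences between classes and values gives
$$|C_x|\cdot|L(x)|/2\le|L(x)|\min(\ell,\Delta).$$
If $s+x$ is settled at $a$, every remaining class of $x$ satisfies $a\in W(i,v)$. For $a\notin C_x$, at most half of the classes do. ∎

Now go through the vertices $x\in X$ one at a time, updating the survivors after each step.

1. If some current survivor has $u_{s+x}\notin C_x$, multiply $f$ by $\prod_{a\in C_x}(u_{s+x}-a)$ and *mark* $x$.
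2. Otherwise, read $s+x$. This read involves at most $|C_x|\le2\Delta$ values.

Both steps leave a survivor. Let $R$ be the set of vertices marked in this round. At the end of Phase I, every coordinate containing $s$ is settled, except possibly those of the form $s+x$ with $x\in R$. For each $x\in R$, all survivors have $u_{s+x}\notin C_x$.

### 4.2 Phase II: Agglomeration

A marked coordinate may still have too many values to read. We pool the marked coordinates into a single variable, the multiset
$$\mathbf S=\{\!\{u_{s+x}:x\in R\}\!\}.$$

**Lemma 9 (Agglomeration).** *After Phase I, $\mathbf S$ takes at most $\ell$ values on the survivors. A factor of degree at most $\ell|R|$ makes it constant while leaving a survivor.*

*Proof.* Under a labeling $(i,g)$, the multiset of values at all coordinates containing $s$ is
$$\{\!\{A_i(e'):e'\in E,\ e'\supset gs\}\!\}.$$
This depends only on the class $(i,gs)$, so it has at most $\ell$ possibilities. We obtain $\mathbf S$ from it by deleting the values at the unmarked coordinates. Those coordinates are settled, so the deleted values are the same for every survivor. This proves the first statement.

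Distinct multisets are the roots of distinct monic polynomials. Hence, for all but finitely many real $\xi$, the polynomial
$$P(u)=\prod_{x\in R}(\xi-u_{s+x})$$
takes distinct values $b_1,\dots,b_m$ on the $m\le\ell$ possibilities for $\mathbf S$. The factor $\prod_{j=2}^m(P-b_j)$ keeps exactly the survivors with the first possibility. ∎

Multiply $f$ by this factor. Each marked coordinate now takes its values in one fixed multiset of size $|R|$. We have $|R|\le\Delta$, because all these coordinates contain $y$. Read them one at a time, which ends the round.

### 4.3 Total Degree

**Theorem 10.** *Let $\Omega$ be a union of at most $J$ orbits of $G$ on $\mathbb C^E$. Then $\mathbf M_d[\Omega]$ has full column rank for*
$$d=\left\lfloor 6J\lambda n^2+\frac{2\Delta\lg(J|G|)}{\lg(2\Delta)}\right\rfloor .$$

*Proof.* Each round settles the coordinate $e$ chosen at its start. The algorithm therefore stops, and the final polynomial $f$ isolates a point of $\Omega$.

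Every read involves at most $2\Delta$ values. By Lemma 4, the reads contribute at most the second term of the bound.

The other factors in a round come from marking and agglomeration. By Lemmas 8 and 9 and inequality (1), their total degree is at most
$$\sum_{x\in R}|C_x|+\ell|R|\;\le\;3\ell|R|\;\le\;3\lambda\sum_{x\in R}|L(x)|.$$
Charge $3\lambda|L(x)|$ to each marked vertex $x$.

At the end of the round, $s+x$ is settled at a value outside $C_x$. By Lemma 8, the list of $x$ has shrunk by at least half. The charges to one vertex over all rounds thus sum to at most
$$3\lambda\,Jn\left(1+\tfrac12+\tfrac14+\cdots\right)=6J\lambda n .$$
Summing over the $n$ vertices gives $\deg f\le d$. This holds for every nonempty union of at most $J$ orbits, so Lemma 6 applies. ∎

*Proof of the upper bounds in Corollary 1.* Take $G=S_n$, and let $E$ be all $t$-subsets of $[n]$, where $2\le t<n$. Two mixtures are together supported on at most $J=2k$ orbits.

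We have $\lambda\le n^{t-2}$ and $n-1\le\Delta\le n^{t-1}$. Since $n!\le(2\Delta)^{n-1}$ and $\lg(2k)\le k$, the bound in Theorem 10 is at most
$$12kn^t+2n^{t-1}(n-1+k)\le14kn^t .$$
Full column rank implies that distinct mixtures differ in a moment of at most this order. ∎

## 5 LOWER BOUNDS

### 5.1 Arbitrary Weights

**Lemma 11.** *Let $q_1,\dots,q_t$ be pairwise coprime positive integers with sum at most $n$ and product $Q\ge2$. Then $d_t(n,k)\ge(2k-1)Q$.*

*Proof.* Identify disjoint sets of vertices with $\mathbb Z_{q_1},\dots,\mathbb Z_{q_t}$. For $x_j\in\mathbb Z_{q_j}$, put
$$A^\theta(\{x_1,\dots,x_t\})=\cos\Big(\theta+2\pi\sum_j x_j/q_j\Big).$$
Give all other $t$-subsets weight zero.

By the Chinese remainder theorem, translations of the groups $\mathbb Z_{q_j}$ shift $\theta$ by any multiple of $2\pi/Q$. Negating all the $x_j$ replaces $\theta$ by $-\theta$.

An invariant of degree at most $d$, evaluated at $A^\theta$, is therefore an even trigonometric polynomial of degree at most $d$ with period $2\pi/Q$. Such a function is a polynomial in $\cos Q\theta$ of degree at most $d/Q$.

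For $j=0,\dots,2k-1$, choose $\theta_j\in[0,\pi/Q]$ with $\cos Q\theta_j=j/(2k-1)$. The largest entry of $A^{\theta_j}$ is $\cos\theta_j$, so these arrays are pairwise non-isomorphic.

Suppose $d<(2k-1)Q$. A finite difference of order $2k-1$ annihilates polynomials of degree at most $2k-2$. Hence every invariant $h$ of degree at most $d$ satisfies
$$\sum_{j=0}^{2k-1}(-1)^j\binom{2k-1}{j}h(A^{\theta_j})=0 .$$
Give $A^{\theta_j}$ the probability $\binom{2k-1}{j}/2^{2k-2}$. The even and the odd indices then define two distinct mixtures of $k$ populations with equal moments up to order $d$. ∎

For graphs, take $q_1=\lfloor(n-1)/2\rfloor$ and $q_2=q_1+1$, so that $Q\ge n(n-2)/4$. For fixed $t$ and large $n$, the prime number theorem supplies $t$ distinct primes between $n/(2t)$ and $n/t$. This completes the proof of Corollary 1.

### 5.2 Generic Weights

Invariants of degree at most $d$ are spanned by orbit sums of monomials. Each orbit sum corresponds to a multigraph with at most $d$ edges, which can be placed on a fixed set of $2d$ vertices. Their number is at most
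$$\binom{\binom{2d}2+d}{d}=\binom{2d^2}{d}\le(2\mathrm ed)^d .$$

Suppose this number is less than $\binom n2$. The polynomial map given by the orbit sums has locally constant rank near almost every graph, and that rank is less than $\binom n2$. Its fiber through almost every graph then has positive dimension, whereas an isomorphism class is finite.

Generic identification therefore requires $(2\mathrm ed)^d\ge\binom n2$, which gives $d\ge(2-o(1))\ln n/\ln\ln n$. This completes the proof of Theorem 2.

## 6 DISCUSSION

Theorem 10 also covers directed graphs with vertex weights. View an $n\times n$ matrix as weights on the complete bipartite graph between two copies of $[n]$, with $S_n$ acting on both copies at once. The degree bound is again $O(kn^2)$.

A real point cloud is determined up to an orthogonal transformation by its Gram matrix. It follows that clouds of $n$ points are separated, up to orthogonal transformations and relabeling, in degree $O(n^2)$ in every ambient dimension.

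The rank of a matrix of moments can itself reveal structure. For a mixture with support $\Omega$ and point probabilities $\pi$, the matrix of expected products of monomials is $\mathbf M_d\operatorname{diag}(\pi)\mathbf M_d^\top$. At the degree in Theorem 10, its rank is $|\Omega|$. For a single graph $A$, this equals $n!/|\mathrm{Aut}(A)|$.

Two questions remain open. The first is the leading constant of the separation degree, which our bounds place between $1/4$ and $14$. The second is whether the invariant ring is *generated* in quadratic degree, which separation does not imply.

Our algorithm is an existence proof. It inspects all labelings, and we claim neither an efficient isomorphism test nor a bound on numerical stability.

## A DEFERRED PROOFS

### A.1 Proof of Lemma 7

Fix $\eta>0$ and let $n$ be large. Put
$$v=\left\lceil\frac{(1+\eta)\ln n}{2(\ln\ln n)^2}\right\rceil,\qquad q=v\lceil\ln v\rceil,\qquad j=2v,\qquad d_0=j+2q .$$
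Then $d_0=(1+\eta+o(1))\ln n/\ln\ln n$.

Consider the simple graphs on $[v]$ that have $q$ edges and contain a fixed Hamiltonian path. They are connected, and their number is
$$\binom{\binom{v-1}2}{q-v+1}\ge\exp\big((1-o(1))\,v\ln^2v\big).$$
Dividing by $v!$ does not change this estimate. We therefore have pairwise non-isomorphic connected graphs $H_1,\dots,H_{m_0}$, each with $v$ vertices and $q$ edges, where $m_0\ge n^{(1+\eta)/2-o(1)}$. In particular, $\binom{m_0}2\ge n$.

Let $\mathcal F$ consist of the rooted multigraphs with no loops or isolated vertices, at most $d_0$ edges, and root degree exactly $j$. Write $c_x(u)=(f_F(x;u))_{F\in\mathcal F}$.

We prove by induction on $h$, for $3\le h\le n$, that the $h$ vectors $c_x(u)$ are independent for almost every weighted graph $u$ on $h$ vertices. It suffices to find one such $u$, since independence is the nonvanishing of a polynomial minor.

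**Base case.** For $i=1,2,3$, join the root to a second vertex by $j$ edges, and join that vertex to a third by $i$ edges. On vertices $\{x,y,z\}$, the resulting function at $x$ is
$$(u_{xy}^j+u_{xz}^j)\,u_{yz}^i .$$
For distinct positive weights, these values form a Vandermonde matrix with nonzero column scalings. The claim holds for $h=3$.

**Inductive step.** Let $3\le h<n$. Attach a new vertex $x$ to a graph $u$ on $h$ vertices, using weights $w\in\mathbb R^h$. Each $f_F(x;u,w)$ is homogeneous of degree $j$ in $w$. We first show that, for almost every $u$, these polynomials in $w$ span a space of dimension greater than $h$. Again, one choice of $u$ suffices.

*Case $h\le j^2$.* Let $F$ range over stars centered at the root, with multiple edges allowed. Up to positive constants, these give all monomial symmetric polynomials of degree $j$ in $h$ variables. For $h=3$ there are more than three. For $h\ge4$ there are at least $\binom{j+3}3/24$, which exceeds $j^2$ for large $j$.

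*Case $h>j^2$.* Put $m=\min(m_0,\lfloor h/v\rfloor)$. Let $u$ be the adjacency matrix of the disjoint union of $H_1,\dots,H_m$, padded with isolated vertices. For $a<b$, form $F_{ab}$ by joining a root to every vertex of $H_a\sqcup H_b$. Let $w_{ab}$ be the indicator vector of these two components in $u$.

The value $f_{F_{ab}}(x;u,w_{a'b'})$ is nonzero exactly when $H_a\sqcup H_b$ embeds in $H_{a'}\sqcup H_{b'}$. The two unions have equal numbers of vertices and edges, so this happens exactly when $\{a,b\}=\{a',b'\}$. We obtain $\binom m2$ independent polynomials. If $m=m_0$, this number is at least $n>h$. Otherwise $m=\lfloor h/v\rfloor\ge4v$, and
$$\binom m2\ge2v(m-1)\ge v(m+1)>h .$$

Now choose $u$ satisfying both this dimension bound and the induction hypothesis. As $w$ varies, the vectors $c_x(u,w)$ span a space of dimension greater than $h$. Choose $w$ such that $c_x(u,w)$ lies outside the span of the $h$ old vectors $c_y(u)$.

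Attach $x$ with weights $\varepsilon w$. Its vector is exactly $\varepsilon^jc_x(u,w)$. The vector of each old vertex $y$ tends to $c_y(u)$ as $\varepsilon\to0$, because every map that uses $x$ contributes a positive power of $\varepsilon$. After rescaling the new vector by $\varepsilon^{-j}$, the $h+1$ vectors converge to an independent family. They are therefore independent for small $\varepsilon\ne0$, which completes the induction.

At $h=n$, choose $n$ members of $\mathcal F$ that give a nonzero minor. Since $\eta>0$ was arbitrary, the lemma follows. ∎

### A.2 Proof of Corollary 3

We use Theorem 1.1 of Maróti (2002), which rests on the classification of finite simple groups. It states that a primitive group $G$ of degree $N$ satisfies one of the following.

1. $G$ is a subgroup of $S_m\wr S_r$ containing $\mathrm{Alt}(m)^r$, acting on $r$-tuples of $j$-subsets of $[m]$, with $N=\binom mj^r$.
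2. $G$ is one of $M_{11},M_{12},M_{23},M_{24}$ in its 4-transitive action.
3. $|G|<N^{1+\lfloor\lg N\rfloor}$.

It suffices to prove full column rank for unions of at most two orbits. The uniform distributions on two distinct orbits then differ on some monomial, whose average over $G$ is a separating invariant.

In cases 2 and 3, simply read every coordinate. Each read involves at most $2N$ values, so Lemmas 4 and 6 give degree $O(N\log N)$.

In case 1, we may assume $j\le m/2$ by taking complements. Put $t=jr$. If $t=1$, then $G$ contains the alternating group of degree $N$, so $G=S_N$ and the elementary symmetric polynomials suffice.

For $t\ge2$, let $V=[r]\times[m]$. Identify the $N$ coordinates with the subsets of $V$ that meet each copy of $[m]$ in $j$ points. Each coordinate contains $t$ faces, and each face lies in $m-j+1\ge m/2$ coordinates. There are thus at most $2Nt/m$ faces. The full wreath product is transitive on $V$, so double counting gives
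$$\lambda\le\frac{2Nt}{m}\cdot\frac{t}{mr},\qquad \Delta=\frac{Nt}{mr}.$$

We also have $|G|\le(mr)!$ and $mr\le N$. Moreover $r\le t\le\lg N$, because $\binom mj\ge2^j$. Theorem 10 with $J=2$ therefore gives degree at most
$$24Nt^2r+2Nt(1+\lg N)=O(N\log^3N). \qquad ∎$$
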